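# Entropic Optimal Transport and Matrix Scaling to Entrywise Accuracy in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport, balanced or partial, asks for a diagonal scaling of a kernel with prescribed marginals. Fast solvers control the error in the marginals. When the regularization $\gamma$ is small, this says little about the potentials or the individual entries of the plan. We give a deterministic algorithm that computes **every entry** of the plan to relative error $\varepsilon$. Its arithmetic cost is almost linear in the size of the kernel and logarithmic in $1/\gamma$ and $1/\varepsilon$. The best previous bound of this kind that we know is cubic in the number of points. The result follows from a general theorem: a sum of $m$ arbitrary convex functions of differences of variables can be minimized to $\ell_\infty$ accuracy $\varepsilon$, within range $R$, in $O(m^{1+\nu}\log(2+R/\varepsilon))$ operations for every fixed $\nu>0$. No bound on the values, slopes or curvatures of the functions is needed.

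## 1 Introduction

Entropic regularization turns Optimal Transport (OT) into matrix scaling, which Sinkhorn's iteration solves [1, 2]. The same holds for Partial Optimal Transport (POT), where only a prescribed amount of mass is moved [3]. Truong et al. [4] accelerate the iteration for POT and study how $\gamma$ affects its cost. Second-order methods [5, 6] and almost-linear flow algorithms [7] give better asymptotic bounds.

These guarantees concern the objective or the marginals. Applications often use the plan itself, or the potentials, which are the gradients of the transport cost. The two kinds of accuracy can be far apart. For large $a$, the matrix
$$\begin{pmatrix}1&a^{-1}\\a^{-3}&1\end{pmatrix}$$
is doubly stochastic up to error $1/a$, yet both off-diagonal entries of its Sinkhorn limit equal $1/(1+a^2)$. In transport, $a$ can be exponential in $1/\gamma$, so certifying the entries through the marginals can take $\Omega(1/\gamma)$ digits of accuracy. Combinatorial cost scaling [8] avoids this loss but takes cubic time. Two questions arise:

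1. Can the Sinkhorn limit itself be computed in almost-linear time?
2. Can this be done with only logarithmic dependence on $1/\gamma$, even for marginals of very different magnitudes?

We answer both positively.

1. We minimize any sum of convex functions of potential differences in almost-linear time, with error measured in the solution (Theorem 1). This replaces the factor $nm$ in the bound of Ahuja, Hochbaum and Orlin [8] by $m^{1+\nu}$.
2. We deduce entrywise accurate matrix scaling and entropic POT (Theorem 2 and Corollary 1). For positive matrices, the cost is doubly logarithmic in the range of the entries and marginals.
3. We deduce an almost-linear algorithm for approximating the lexicographically minimal Lipschitz extension on a graph (Corollary 2).

| Algorithm | Error measured in | Operations |
|---|---|---|
| ASPOT [4] | transport cost | $\tilde O(n^{7/3}\Vert C\Vert_\infty^{4/3}\varepsilon^{-5/3})$ |
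| Box-constrained Newton [5] | marginals | $\tilde O(n^2R)$ |
| Convex flows [7], quasi-polynomial data and accuracy | objective or marginals | $n^{2+o(1)}$ |
| Cost scaling [8] | every entry | $O(n^3\log(nR/\varepsilon))$ |
| **This paper** | **every entry** | $O(n^{2+\nu}\log(R/\varepsilon))$ |

**Table 1.** Dense problems on $n$ points. Here $R$ bounds the logarithms of the scaling factors. It is $O(\|C\|_\infty/\gamma)$ plus logarithmic terms.

## 2 Preliminaries

### 2.1 Problem formulation

**Notation.** Let $(V,E)$ be a weakly connected directed multigraph with $n$ vertices and $m$ arcs. For $p\in\mathbb R^V$, the *tension* $\nabla p_e$ is the value of $p$ at the head of $e$ minus its value at the tail, and $\operatorname{osc}p=\max p-\min p$. A *flow* is any $x\in\mathbb R^E$. Its net inflow $\partial x$ satisfies $\langle x,\nabla p\rangle=\langle\partial x,p\rangle$. A *circulation* has $\partial x=0$. Exact arithmetic operations, comparisons and evaluations of the input functions have unit cost.

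Given convex functions $f_e:\mathbb R\to\mathbb R$, we minimize
$$F(p)=\sum_{e\in E}f_e(\nabla p_e).\tag{1}$$

Our motivating case is the entropic POT dual of [3, 4]. For marginals $r,c>0$, mass $0<s<\min\{\|r\|_1,\|c\|_1\}$, costs $C\ge0$ and $K_{ij}=e^{-C_{ij}/\gamma}$, it is
$$\min_{u,v,w}\ \sum_{i,j}K_{ij}e^{u_i+v_j+w}+\sum_ie^{u_i}+\sum_je^{v_j}-\langle u,r\rangle-\langle v,c\rangle-ws.\tag{2}$$

**Definition 1.** A vector $p$ is *$\varepsilon$-accurate* if $\|p-p^\star\|_\infty\le\varepsilon$ for some minimizer $p^\star$ of $F$.

### 2.2 Tools

**Fact 1** ([9, Section 3]). There are $\alpha=m^{o(1)}$, with $\alpha\ge\log m$, and a deterministic data structure with the following properties. It stores a graph with $O(m)$ arcs, gradients $g_e$ and lengths $\lambda_e>0$, given as $O(\log m)$-bit fixed-point numbers. It maintains a flow, initially zero. For a step size $\theta\ge m^{-O(1)}$, it supports:

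- inserting, deleting or updating an arc;
- reading the flow on an arc, at the present or any earlier time;
- $\mathrm{Step}(q)$, which either adds a circulation $\chi$ with $\sum_e\lambda_e|\chi_e|\le\theta$ and $\langle g,\chi\rangle\le-q\theta$, or certifies that $\langle g,\chi\rangle\ge-\alpha q\sum_e\lambda_e|\chi_e|$ for all circulations $\chi$.

After a step it reports a set containing every arc whose flow has changed by at least $\theta/\lambda_e$ since its last update or report. Any $T$ operations, including reports, take time $\alpha(m+T)$.

This is the fully dynamic minimum-ratio cycle structure of [9], with the flow kept in dynamic trees as in that paper. For reads in the past, use worst-case dynamic trees [10] and keep the history of each memory cell, at logarithmic overhead.

**Fact 2** (see [11, Section 5]). There is an absolute constant $c_0>0$ such that every log-concave density $\mu$ on $\mathbb R$, with mean $\bar t$ and standard deviation $\sigma$, satisfies
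$$\mu(t)\le\frac1\sigma,\qquad \mu(t)\le\frac{e^{-c_0|t-\bar t|/\sigma}}{c_0\sigma},\qquad \mu(t)\ge\frac{c_0}{\sigma}\ \text{ if }|t-\bar t|\le2c_0\sigma .$$

**Fact 3** ([7, 12]). An integer solution of a feasible system of $m$ difference constraints, with polynomially bounded integer data, can be found deterministically in time $m^{1+o(1)}$.

## 3 Algorithm Development

The method has two layers. The outer layer minimizes $F$ on successively finer grids. The inner layer solves each grid problem exactly, in time independent of the values of the functions.

**Theorem 1.** *Fix $\nu>0$. Given $R$ such that $F$ has a minimizer of oscillation at most $R$, a deterministic algorithm finds an exact minimizer of $F$ over $(\varepsilon/n)\mathbb Z^V$ in*
$$O\big(m^{1+\nu}\log(2+R/\varepsilon)\big)$$
*operations. This point is $\varepsilon$-accurate.*

**Theorem 2.** *Fix $\nu>0$. Let $K\ge0$ have $m$ nonzero entries and a scaling $X^\star$ with prescribed positive marginals. Suppose its scaling factors lie in $[e^{-R},e^R]$, for a given $R\ge1$. For $\varepsilon\le1/2$, a deterministic algorithm finds a scaling $X$ of $K$ with*
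$$e^{-\varepsilon}X^\star_{ij}\le X_{ij}\le e^{\varepsilon}X^\star_{ij}\quad\text{for all }i,j,$$
*using $O(m^{1+\nu}\log(R/\varepsilon))$ field operations and comparisons.*

*Remark 1.* If the entries of an $n\times n$ matrix and its prescribed marginals lie in $[1/\kappa,\kappa]$, then $R=O(\log(n\kappa))$. Some dependence on $R$ is necessary. The doubly stochastic scaling of $\left(\begin{smallmatrix}1&1\\1&a\end{smallmatrix}\right)$ has an entry $1/(1+\sqrt a)$. A bounded number of field operations and comparisons outputs one rational function for all large $a$, and this cannot stay within a constant factor of that entry.

### 3.1 The annealing algorithm

In the *inner problem*, $N=2n$ and each $f_e$ is convex, linear between consecutive integers on $[-N,N]$, and $+\infty$ elsewhere. By total unimodularity, $F$ has an integer minimizer $p^\star$. Fix one for the analysis and put $t^\star=\nabla p^\star$. There are $2Nm$ linear pieces, so the algorithm cannot read them all.

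Let $\eta=m^{-\nu_0}$, where $\nu_0\le1/100$ is a small multiple of $\nu$. Put $\beta=\eta^5$ and $\theta=\eta^{20}$. We assume $m$ is large in terms of $\nu$, since otherwise enumeration suffices.

Each arc is *free* or *fixed*. A free arc carries the log-concave density
$$\mu_e(t)\ \propto\ \exp\big(x_et-Zf_e(t)\big),\qquad t\in[-N,N],$$
with mean $\bar t_e$ and standard deviation $\sigma_e$. This density is a forecast of $t^\star_e$. The algorithm raises the inverse temperature $Z$, and adjusts $x$ so that the means stay close to the tensions of a potential. The components formed by the fixed arcs are called *blocks*.

We use two copies $\mathcal D_1,\mathcal D_2$ of Fact 1. To *refresh* a free arc $e$:

1. Compute $g_e,\ell_e$ with $|g_e-\bar t_e|\le\eta^2\sigma_e$ and $\sigma_e\le\ell_e\le2\sigma_e$.
2. If $\ell_e\le m^{-3}$, fix the arc, round $g_e$ to the nearest integer and set $\ell_e=m^{-8}$.
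3. Otherwise choose a subgradient $y_e$ of $f_e$ at $g_e$, and define
$$\phi_e(t)=f_e(t)-f_e(g_e)-y_e(t-g_e)\ge0.$$
Find $t_e^-<t_e^+$ cutting off left and right tails of mass in $[\eta^4,4\eta^4]$. Set the *deadline* $T_e=Z+\eta^4/\max_\pm\phi_e(t_e^\pm)$, possibly $\infty$.
4. Give $e$ gradient and length $(g_e,\ell_e)$ in $\mathcal D_1$, and $(0,\ell_e)$ in $\mathcal D_2$.

The number $x_e$ is stored implicitly, as $\int y_e\,dZ$ plus the flows on $e$ in $\mathcal D_1$ and $\mathcal D_2$. Reported arcs are always read. A free arc is *stale* in either of two cases:

- $T_e<(1+\beta)Z$;
- its latest reading shows that its total flow in $\mathcal D_1,\mathcal D_2$ has changed by more than $\eta^4/\ell_e$ since its last refresh.

Let $b_B$ be the net inflow of $y$ into block $B$ along free arcs.

> **Algorithm 1 (inner problem).** Set $Z=0$, $x=0$ and refresh all arcs. Repeat the following *stage*.
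>
> 1. Let $\zeta=\min\big\{\min_{e\text{ free}}T_e-Z,\ \max\{\beta Z,\ m^{-10}/\|b\|_\infty\}\big\}$.
> 2. If $\zeta=\infty$, return an integer $p$ with $\nabla p_e=g_e$ on fixed arcs and $\lfloor t_e^-\rfloor\le\nabla p_e\le\lceil t_e^+\rceil$ on free arcs.
> 3. Set $Z\leftarrow Z+\zeta$ and, implicitly, $x\leftarrow x+\zeta y$.
> 4. If $\zeta\|b\|_\infty>m^{-10}$, call $\mathrm{Route}(d)$, where $d$ places $-\zeta b_B$ on one vertex of each block $B$.
> 5. Refresh all stale arcs and call $\mathcal D_1.\mathrm{Step}(\eta)$. Repeat this line until the call returns a certificate.

### 3.2 The routing technique

There can be nearly $m$ stages, so Route cannot afford to inspect the whole graph. Its cost is instead proportional to the size of an unknown good solution.

Write $\|h\|=\sum_e\ell_e|h_e|$. Using the densities at the start of the call, put
$$\omega_e(z)=\log\mathbb E_{\mu_e}e^{z(t-\bar t_e)}\ge0$$
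on free arcs, and $\omega_e=0$ on fixed arcs. Let $\omega(h)=\sum_e\omega_e(h_e)$.

**Lemma 1.** *Let $d$ have $k\ge1$ entries exceeding $m^{-10}$ in absolute value. Let $h$ be any flow with $\partial h=d$ and*
$$\Gamma:=\|h\|+\omega(h)+\eta^{15}k\le m^2 .$$
*Given those $k$ entries, but not $h$, a procedure $\mathrm{Route}(d)$ adds a flow $\Delta$ in $\mathcal D_2$ such that*
$$\|\partial\Delta-d\|_1=O(m^{-9}),\qquad\|\Delta\|\le m^{o(1)}\Gamma,\qquad\omega(\Delta)\le\omega(h)+\Gamma/\alpha^2 .$$
*Its amortized cost is $\eta^{-O(1)}\Gamma$.*

All exponents in $\eta^{-O(1)}$ are absolute constants.

### 3.3 Theoretical lemmas and theorems

Complete proofs are in the Appendix. For a stage, using the data at its start, define
$$a_e=-\log\mathbb E_{\mu_e}e^{-\zeta\phi_e},\qquad A=\sum_{e\text{ free}}a_e .$$
A fixed arc is *correct* if $g_e=t^\star_e$.

**Lemma 2.** *Suppose all fixed arcs are correct.*

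1. *Except during Route and the refreshes directly after it, every free arc has $\sigma_e=\Theta(\ell_e)$ and $|g_e-\bar t_e|=O(\eta^2)\ell_e$. In line 1, $\zeta\ge\beta Z$.*
2. *There is a constant $c_1>0$ such that $\zeta\phi_e(t)=O(a_e|t-g_e|/\ell_e)$ whenever $|t-g_e|\le c_1\ell_e$.*
3. *When an arc is stale because of its deadline, its values $a_e$ since its last refresh sum to $\Omega(\eta^8)$.*
4. *Between stages there is a potential $p$ with $\nabla p_e=t_e^\star$ on fixed arcs and $|\nabla p_e-g_e|\le2\alpha\eta\ell_e$ on free arcs.*

We call this $p$ the *central potential*. It is never computed. Progress is measured by the logarithmic loss of the forecasts and by the gap of $p$:
$$G=\sum_eG_e,\qquad G_e=\begin{cases}-\log\mu_e(t^\star_e)&e\text{ free},\\-6\log m&e\text{ fixed},\end{cases}\qquad P=\frac{\beta Z}{1+\beta}\big(F(p)-F(p^\star)\big).$$
Let $M$ be $\theta$ times the number of successful steps in line 5. Let $k$ be as in Lemma 1, with $k=0$ if Route is not called.

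**Lemma 3.** *There is a constant $C_0$ such that $\Psi=(1+C_0\alpha)G+P/2$ has the following property. Suppose a stage with $\zeta<\infty$ starts with $\Psi\le m^{3/2}$ and all fixed arcs correct. Then it terminates, all arcs it fixes are correct, and*
$$\Psi_{\rm new}-\Psi\le-\tfrac14(A+P+\eta M)+\eta^{15}(k+1).$$
*If Route is called, Lemma 1 applies with $\Gamma=O(A+P)+\eta^{15}k$.*

*Remark 2.* The loss starts at $m\log(2N)$ and never falls below $-6m\log m$, however large $Z$ becomes. This is why the magnitudes of the $f_e$ do not enter the running time.

**Theorem 3.** *Algorithm 1 returns an integer minimizer of the inner problem in $O(m^{1+\nu})$ operations.*

## 4 Applications

### 4.1 Entropic transport

Balanced entropic OT is the case $K_{ij}=e^{-C_{ij}/\gamma}$ of Theorem 2. The partial case is derived in Section 7.1.

**Corollary 1.** *Consider (2) on $n$ source and $n$ target points. Suppose all of $r_i$, $c_j$, $s$, $\|r\|_1-s$ and $\|c\|_1-s$ lie in $[1/\kappa,\kappa]$, and let $\varepsilon\le1/2$. Given $K$, every entry of the optimal plan, and each of $e^{u_i},e^{v_j},e^w$, can be computed within a factor $e^{\pm\varepsilon}$ in*
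$$O\Big(n^{2+\nu}\log\frac{\|C\|_\infty/\gamma+\log(2n\kappa)}{\varepsilon}\Big)$$
*operations.*

### 4.2 Lipschitz extension

Take a connected graph with edge lengths in $\{1,\dots,L\}$, and prescribe integer values in $[-L,L]$ on a nonempty set of vertices. The *lex-minimizer* is the unique extension whose absolute slopes, sorted decreasingly, are lexicographically smallest. Kyng, Rao, Sachdeva and Spielman compute it exactly in expected time $\tilde O(mn)$ [13].

**Corollary 2.** *With unit-cost exponentials, the lex-minimizer can be computed to $\ell_\infty$ error $\varepsilon\le1$ in $O(m^{1+\nu}\log(2+L/\varepsilon))$ operations.*

*Proof.* Merge the prescribed vertices into one, moving their values into the arc functions. Let $F_\Lambda=\sum_e\Lambda^{|\text{slope of }e|}$. By truncation, it has a minimizer of oscillation $O(L)$.

On a dyadic grid of mesh $\delta\le\varepsilon/n$, distinct slopes differ by at least $\delta/L^2$. So for every $\Lambda\ge(m+1)^{L^2/\delta}$, the grid minimizers of $F_\Lambda$ are exactly the lexicographically best grid points. Theorem 1 finds one, $p$.

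Let $q$ be the lex-minimizer. If the sorted values of $q-p$ had a gap of size at least $\delta$, inequality (10) below would give $F_\Lambda(q-\delta\mathbf 1_S)\le F_\Lambda(q)$ for all large $\Lambda$. This contradicts the uniqueness of $q$. Hence $\operatorname{osc}(q-p)\le\varepsilon$. ∎

## 5 Conclusion

The Sinkhorn limit can be computed entry by entry in almost-linear time, with logarithmic dependence on the regularization and the accuracy. The bounds count exact arithmetic operations, and we make no claim of practical speed. The factor $\log(R/\varepsilon)$ remains, so Theorem 1 is not a strongly polynomial algorithm for unregularized transport with real costs.

## 6 Additional Literature Review

Linial, Samorodnitsky and Wigderson [14] gave a strongly polynomial scaling algorithm with error measured in the marginals. Rote and Zachariasen [15] treated scaling as a convex network flow problem. Recent work on Sinkhorn iterations includes [16, 17].

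Accuracy in the solution and grid refinement go back to Hochbaum and Shanthikumar [18]. Inequality (10) is standard in discrete convex analysis [19]. The inner problem is not covered by [7], because its slopes are arbitrary reals. The difficulty this causes even for maximum flow is discussed in [20].

Several ingredients of our method are borrowed. Descent along minimum-ratio cycles comes from [7, 9]. The log-partition function of $\mu_e$ is the conjugate of the entropic barrier [21] of the epigraph of $f_e$, up to a term depending only on $Z$. Contracting determined arcs and skipping empty scales follow Orlin [22], and [9] also contracts arcs inside an interior point method. Route uses exponential penalties as in [23] and repeated residual correction as in [24]. The new parts are the logarithmic-loss analysis with deadlines, which handles functions given only by an oracle, and the routing guarantee of Lemma 1.

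## 7 Appendix

### 7.1 Reformulating POT as matrix scaling

Put
$$\tilde K=\begin{pmatrix}K&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix},\qquad\tilde r=(r,\|c\|_1-s),\qquad\tilde c=(c,\|r\|_1-s).$$
Scale the rows by $(e^u,e^{-w})$ and the columns by $(e^{v+w},1)$. The nonzero entries become $K_{ij}e^{u_i+v_j+w}$, $e^{u_i}$ and $e^{v_j}$. This matrix has marginals $\tilde r,\tilde c$ exactly when the gradient of (2) vanishes. Such a scaling exists, because the feasible plan $s\,rc^\top/(\|r\|_1\|c\|_1)$ and its slacks are positive.

At the optimum, $e^{u_i}/r_i=(1+\sum_jK_{ij}e^{v_j+w})^{-1}$. These ratios are within a factor $e^{\|C\|_\infty/\gamma}$ of each other, and $\sum_ie^{u_i}=\|r\|_1-s$. Hence $|u_i|=O(\|C\|_\infty/\gamma+\log(2n\kappa))$. The same bound holds for $v$, and then for $w$ because the transported mass is $s$. Theorem 2 with accuracy $\varepsilon/3$ now gives Corollary 1, since $e^w=X^\star_{ij}/(K_{ij}e^{u_i}e^{v_j})$.

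### 7.2 Log-concave densities

We record consequences of Fact 2. The *core* of $\mu$ is $[\bar t-c_0\sigma,\bar t+c_0\sigma]$. The *tilt* $\mu^z\propto\mu e^{zt}$ has mean $\bar t^z$ and standard deviation $\sigma^z$.

**(a)** We have $d\bar t^z/dz=(\sigma^z)^2$. The derivative of the variance is the third central moment, so $|d\sigma^z/dz|=O((\sigma^z)^2)$. Therefore $1/\sigma^z$ is $O(1)$-Lipschitz in $z$, and $\sigma^z\le\sigma+O(|\bar t^z-\bar t|)$. With $\rho=|z|\sigma^z$,
$$\mathrm{KL}(\mu^z\|\mu)=\int_0^z z'(\sigma^{z'})^2\,dz'=\Omega(\min\{\rho,\rho^2\}).$$

**(b)** Suppose two log-concave densities have total variation distance at most a sufficiently small $\delta$. Chebyshev's inequality and $\mu\le1/\sigma$ show that their standard deviations are comparable and their means differ by $O(\sigma)$. Cauchy–Schwarz then bounds the difference of means by $O(\sqrt\delta\,\sigma)$.

**(c)** Each side of a core point $t$ has mass $\Omega(1)$. A nonnegative convex $\phi$ is at least $\phi(t)$ on one of the sides, so $\phi(t)=O(\mathbb E\phi)$.

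**(d)** Let $\Phi$ be $-\log\mu$ minus a supporting line at a core point. That line has slope $O(1/\sigma)$, so the tail bound gives $\mathbb Ee^{c_2\Phi}=O(1)$ for an absolute $c_2>0$. For our densities, $Z\phi_e$ is such a function whenever $g_e$ is in the core.

**(e)** The statistics needed for a refresh cost $\eta^{-O(1)}$ operations. Binary search on the slopes finds a mode. Bisection finds the interval on which $-\log\mu$ is within $\log^2m$ of its minimum. This interval has length $O(\sigma\log^2m)$, and its complement contributes negligibly to the mass and the first two moments. The density is unimodal, so Riemann sums with $\eta^{-6}$ points give the required accuracy. The exponentials are approximated by Taylor series, and the outputs are rounded to $O(\log m)$ bits. If $\sigma<m^{-10}$, we cut off the bisection and use the mode as the mean. This can happen only inside Route, where error $\eta^2\ell_e$ suffices.

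### 7.3 Proof of Lemma 1

Call the $k$ given vertices *terminals*. Move all other demands to one terminal, and correct $h$ along a spanning tree. Since $|\omega_e'|$ and $\ell_e$ are $O(N)$, this changes $\|h\|$ and $\omega(h)$ by $O(m^{-7})$, which is negligible against $\Gamma/\alpha^3$. Join an auxiliary vertex $o$ to each terminal $v$ by an arc $ov$.

**A round.** At the start of round $j\ge1$, let $z$ be the flow added so far on $E$, and let $\xi=d-\partial z$. We maintain a known bound $\rho\ge\|\xi\|_\infty$ and the invariant
$$Y:=\Gamma+\|z\|+\omega(z)\le\alpha^{5(j-1)}\Gamma.\tag{3}$$
Initially $z=0$ and $\rho=\|d\|_\infty\le m^{O(1)}$. We stop when $\rho\le m^{-10}$. There will be $O(1/\nu_0)$ rounds, so $q=\alpha^{1-5j}$ satisfies $q\ge\eta$.

The round builds a circulation $w$ in the enlarged graph, starting from $0$, while a parameter $\tau$ increases from $\eta$ to $1$. Define
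$$X_e=z_e+\frac{w_e}\tau,\qquad U_v=\frac{w_{ov}+(1-\eta)(\tau-\eta)\xi_v}{\eta\rho},$$
$$H=\tau\,\omega(X)+\eta^{16}\sum_v\cosh U_v .$$
The gradients are the derivatives of $H$ in $w$, and the lengths are
$$\lambda_e=\ell_e+\eta|\omega_e'(X_e)|,\qquad\lambda_{ov}=\eta^{16}\cosh(U_v)/\rho .$$

By (a), the tilt of $\mu_e$ by $X_e$ has standard deviation $O(\lambda_e/\eta)$. So a change of $O(\eta^4/\lambda_e)$ in $X_e$ changes the gradient and length of $e$ by $O(\eta^2)\lambda_e$. The same holds for $ov$ when $U_v$ changes by $O(\eta^3)$.

We recompute an arc's data in $\mathcal D_2$ whenever the arc is reported. We also set an *alarm* for the value of $\tau$ at which the drift from its last reading reaches $\eta^4/\lambda_e$ in $X_e$, or $\eta^3$ in $U_v$, and recompute its data then. Arcs reported in earlier rounds are reread when a round starts. Arcs of $E$ never reported have $\ell_e|X_e|=O(\theta/\eta)$, so their initial data $(0,\ell_e)$ remain accurate. Thus all stored gradients and lengths have error $O(\eta^2)\lambda$ throughout.

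The round calls $\mathrm{Step}(q)$ until it obtains a certificate, advances $\tau$ to the next alarm or to $1$, and repeats.

**Change in $H$.** Each successful step decreases $H$ by at least $q\theta/2$. While $\tau$ advances, every circulation $\chi$ satisfies
$$\langle\nabla_wH,\chi\rangle+3\alpha q\sum\lambda|\chi|\ge0 .$$
Take $\chi=(1-\eta)(h-z)$ on $E$ and $\chi_{ov}=-(1-\eta)\xi_v$, and add this nonnegative quantity to $\partial_\tau H$.

The derivatives of the $\cosh$ terms cancel, and $\sum_v\lambda_{ov}|\chi_{ov}|\le H$. With $X^\circ=(1-\eta)h+\eta z$, an arc $e\in E$ contributes at most
$$\omega_e(X_e)+\omega_e'(X_e)(X_e^\circ-X_e)+\eta|\omega_e'(X_e)||h_e-z_e|+3\alpha q\,\ell_e|h_e-z_e| .$$
By convexity, the first three terms total at most
$$\max_\pm\omega_e\big(X_e^\circ\pm\eta(h_e-z_e)\big)\le\omega_e(h_e)+2\eta\,\omega_e(z_e).$$
Consequently
$$\partial_\tau H\le\omega(h)+2\eta Y+3\alpha q(Y+H).$$
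Initially $H\le\eta Y$, so $H\le2Y$ throughout. In particular, all data given to $\mathcal D_2$ are polynomially bounded. If $S$ is $\theta$ times the number of successful steps, then by (3)
$$H+qS/2\le\omega(h)+O(\alpha qY)\le\omega(h)+O(\Gamma/\alpha^3).\tag{4}$$

**End of the round.** At $\tau=1$ the new flow is $z+w=X$, so (4) gives the required bound on $\omega$. It also gives $\|w\|=O(S)=O(\alpha^{5j-1}\Gamma)$, which preserves (3).

Since $H\le m^{O(1)}$, we have $|U_v|=O(\log m)$. The new residual $\xi_v+w_{ov}$ is therefore $O(\eta\rho\log m)$, and we may replace $\rho$ by $\sqrt\eta\,\rho$. This bounds the number of rounds. At the end we delete the auxiliary arcs, reread the reported arcs and restore their data $(0,\ell_e)$.

**Cost.** There are $S/\theta$ successful steps in a round, and Fact 1 pays for the reports. Auxiliary arcs cause $O(k\eta^{-4})$ alarms. Since $|\partial_\tau X_e|=|X_e-z_e|/\tau$, the other alarms number
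$$O(\eta^{-5})\int_\eta^1\sum_e\lambda_e|X_e-z_e|\,d\tau .$$
We have $\|X-z\|=O(S/\eta)$. Convexity gives $\omega_e'(X_e)(X_e-z_e)\ge-\omega_e(z_e)$. Together with the definition of $H$, this yields
$$\sum_e|\omega_e'(X_e)(X_e-z_e)|\le2\omega(z)+2H/\eta-\partial_\tau H .$$
Steps only decrease $H$, and $H\ge0$, so $\int\partial_\tau H\,d\tau\ge-\eta Y$. Hence there are $\eta^{-O(1)}\Gamma$ alarms. Each recomputation costs $\eta^{-O(1)}$ by (e). ∎

### 7.4 Proof of Lemma 2

**Part 1.** Let $\mu_0,Z_0$ be the values at the last refresh of $e$. The current density is proportional to
$$\mu_0(t)\exp\big(-(Z-Z_0)\phi_e(t)+z(t-g_e)\big),\qquad|z|\le2\eta^4/\ell_e,\quad Z\le T_e .$$
On $[t_e^-,t_e^+]$ we have $(Z-Z_0)\phi_e\le\eta^4$. So this density is within total variation $O(\eta^4)$ of $\mu_0$, and (b) applies.

By (d) and Markov's inequality, $Z_0\phi_e(t_e^\pm)=O(\log m)$. Hence $T_e-Z_0\ge4\beta Z_0$, and a freshly refreshed arc is not stale. No arc is stale in line 1, so $\zeta\ge\beta Z$.

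**Part 2.** The same estimates give $a_e=O(\eta^4)$. Choose $c_1$ so that both points $t=g_e\pm c_1\ell_e$ lie in the core. By (c),
$$1-e^{-a_e}=\Omega\big(1-e^{-\zeta\phi_e(t)}\big),$$
so $\zeta\phi_e(t)=O(a_e)$. Convexity and $\phi_e(g_e)=0$ give the claim.

**Part 3.** We have $T_e-Z<\beta Z\le\beta T_e\le(T_e-Z_0)/2$. Thus $(Z-Z_0)\phi_e\ge\eta^4/2$ on one tail of $\mu_0$-mass at least $\eta^4$.

Each $a_e$ equals $\int\mathbb E\phi_e\,dZ'$, taken over the increase in line 3. During these increases the density is at least $\frac12\mu_0e^{-(Z'-Z_0)\phi_e}$ on $I=\{|t-g_e|\le\ell_e/\eta\}$. The complement of $I$ has $\mu_0$-mass $o(\eta^4)$. Integrating in $Z'$, the sum of the $a_e$ is at least
$$\tfrac12\int_I\big(1-e^{-(Z-Z_0)\phi_e}\big)\mu_0=\Omega(\eta^8).$$

**Part 4.** Initially take $p=0$. Later, linear programming duality turns the certificate from line 5 into a potential with $|\nabla p_e-g_e|\le\alpha\eta\ell_e$ on all arcs. On each block, $p-p^\star$ then varies by at most $nm^{-8}$. Making it constant there changes free tensions by $o(\eta\ell_e)$, since $\ell_e>m^{-3}$. ∎

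### 7.5 Proof of Lemma 3

Unless stated otherwise, sums run over the arcs free at the start of the stage, and $g,\ell,y,\phi$ denote their data at that time. Let $\mu'$ be the densities after line 3, and $\mu''$ those at the end. Let $p,p''$ be the central potentials before and after the stage. Write $\operatorname{gap}(q)=F(q)-F(p^\star)$.

**A witness.** By optimality, there is a circulation $y^\star$ with $y_e^\star$ a subgradient of $f_e$ at $t_e^\star$. Put
$$D_e(t)=f_e(t)-f_e(t_e^\star)-y_e^\star(t-t_e^\star)\ge0,\qquad h_e=\zeta(y_e^\star-y_e).$$
Then, for all $t,t'\in[-N,N]$,
$$h_e(t-t')=\zeta\big[\phi_e(t)-\phi_e(t')-D_e(t)+D_e(t')\big].\tag{5}$$
The net inflow of $h$ into block $B$ is $-\zeta b_B$. Extend $h$ along a spanning forest of the fixed arcs so that $\partial h=d$, with $d$ as in line 4. Fixed arcs have length $m^{-8}$, so this at most doubles $\|h\|$.

For $q\in\{p,p''\}$, the vector $q-p^\star$ is constant on blocks and has oscillation $O(m^2)$. Thus $\operatorname{gap}(q)=\sum_eD_e(\nabla q_e)$, and (5) gives
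$$\langle d,q-p^\star\rangle=\zeta\sum_e\big[\phi_e(\nabla q_e)-\phi_e(t_e^\star)\big]-\zeta\operatorname{gap}(q).\tag{6}$$

Apply (5) with $t'=\nabla p_e$ and $t=g_e\pm c_1\ell_e$. Lemma 2 gives
$$\ell_e|h_e|=O\big(a_e+\zeta D_e(\nabla p_e)\big).$$
Since $\mathbb E_{\mu'_e}e^{\zeta\phi_e}=e^{a_e}$, (5) also gives
$$\omega_e(h_e)\le a_e+\zeta D_e(\nabla p_e)+\ell_e|h_e| .$$
If Route is called, then $\zeta=\beta Z$, and so
$$\Gamma=O(A+P)+\eta^{15}k=O(m^{3/2}).$$
Here we used $A\le m$, $\Psi\le m^{3/2}$, and $G_e\ge\log\sigma_e$ on free arcs.

If Route is not called, put $\Gamma=0$ and $\Delta=0$. Then $\|d\|_1=O(m^{-9})$, so (6) and Lemma 2 give
$$\zeta\sum_e\phi_e(t_e^\star)\le A/4+O(m^{-7}).\tag{7}$$

**First estimate.** Line 3 changes $G_e$ by $\zeta\phi_e(t_e^\star)-a_e$. A subsequent tilt by $z$ changes it by $\omega_e(z)+z(\bar t_e'-t_e^\star)$. For $z=h_e$, the two changes sum to $\log\mathbb E_{\mu_e}e^{-\zeta D_e}\le0$.

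Therefore, when Route is called, lines 3 and 4 increase $G$ by at most
$$\omega(\Delta)-\omega(h)+\sum_e(\Delta_e-h_e)(\bar t_e'-\nabla p_e)+\langle\partial\Delta-d,\,p-p^\star\rangle .$$
By Lemmas 1 and 2, this is at most $2\Gamma/\alpha^2+O(m^{-7})$. By (7), the same bound holds when Route is not called.

Every circulation is orthogonal to $t^\star$, and $g_e=t_e^\star$ on fixed arcs. So a successful step $\chi$ in line 5 changes $G$ by $\langle g,\chi\rangle+O(\eta^2\theta)\le-\eta\theta/2$, where $g$ is the current gradient.

It remains to consider fixing an arc. On free arcs $|\Delta_e|\le m^3\|\Delta\|\le m^5$, so (a) gives $\sigma_e=\Omega(m^{-5})$ at every refresh. Thus $G_e\ge-6\log m$, and fixing does not increase $G$. Inductively, every $G_e$ is at most $m^2$ throughout line 5. When $e$ is fixed, the tail bound in Fact 2 gives
$$|t_e^\star-\bar t_e|=O\big(\sigma_e(m^2+\log(1/\sigma_e))\big)=O(1/m).$$
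So the rounding is correct. Since $G$ is bounded below, line 5 terminates, and
$$G''-G\le2\Gamma/\alpha^2-\eta M/2+O(m^{-7}).\tag{8}$$

**Second estimate.** Let $Z'=Z+\zeta$ and $\bar\zeta=\beta Z'/(1+\beta)$. Then $\bar\zeta\le\zeta$, with equality if Route is called, and $P''=\bar\zeta\operatorname{gap}(p'')$. Let $\Sigma$ be the total flow added in lines 4 and 5.

An arc fixed during the stage has $G_e''-G_e\le-a_e$, because $G_e\ge-3\log m-O(1)$. For an arc in the set $E''$ of arcs still free, put $\mathrm{KL}_e=\mathrm{KL}(\mu_e''\|\mu_e')$. Then
$$G_e''-G_e=-a_e+\zeta\phi_e(t_e^\star)+\Sigma_e(\bar t_e''-t_e^\star)-\mathrm{KL}_e .$$
Whether or not Route is called, $\|\partial\Sigma-(\bar\zeta/\zeta)d\|_1=O(m^{-9})$. Sum over the arcs, apply (6) with $q=p''$, and use (7) if $\bar\zeta<\zeta$. With $\rho_e=|\Sigma_e|\sigma_e''$, we obtain
$$G''-G\le-\tfrac34A-P''+\sum_{e\in E''}\Big[\bar\zeta\phi_e(\nabla p_e'')+O(\alpha\eta)\rho_e-\mathrm{KL}_e\Big]+O(m^{-7}).$$

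Fix a sufficiently small constant $c_3>0$. There are two cases.

*Case $\rho_e>c_3$.* By (a), $\mathrm{KL}_e=\Omega(\rho_e)$. By (c), (d) and the variational formula for relative entropy,
$$\bar\zeta\phi_e(\nabla p_e'')=O(\beta)\,\mathbb E_{\mu_e''}[Z'\phi_e]=O(\beta)(1+\mathrm{KL}_e).$$
So the bracket is nonpositive.

*Case $\rho_e\le c_3$.* By (a), all tilts of $\mu_e'$ between $0$ and $\Sigma_e$ have standard deviation $\Theta(\ell_e)$, and $|\nabla p_e''-g_e|=O(c_3)\ell_e$. Lemma 2 then gives $\bar\zeta\phi_e(\nabla p_e'')\le a_e/4$.

Moreover, either $|\Delta_e|\ge|\Sigma_e|/2$, or line 5 moves the tilt across the interval between $\Sigma_e/2$ and $\Sigma_e$, where the stored length is $\Theta(\ell_e)$. Hence these $\rho_e$ sum to $O(\|\Delta\|+M)$.

For an absolute constant $C_1\ge1$, it follows that
$$G''-G\le-A/2-P''+C_1\alpha\eta M+\Gamma/\alpha+O(m^{-7}).\tag{9}$$

**Combination.** Take $C_0=4C_1$ and add $C_0\alpha$ times (8) to (9):
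$$(1+C_0\alpha)(G''-G)\le-A/2-P''-\eta M+O(\Gamma/\alpha)+m^{-6}.$$
Now add $(P''-P)/2$ and substitute the bound on $\Gamma$. Since $\alpha\ge\log m$ and $P''\ge0$, the lemma follows. ∎

### 7.6 Proof of Theorem 3

Initially $\Psi=O(\alpha m\log m)$. Consider any initial sequence of stages to which Lemma 3 applies. Let $W$ be the sum of $A+P+\eta M$ over these stages.

Call a block *active* in a stage if $(Z+\zeta)|b_B|\ge m^{-10}$. Let $Q$ be the number of stages plus the number of active block–stage pairs. Terminals lie in distinct active blocks, so $\sum(k+1)\le Q$.

**Refreshes.** Let $J$ be the number of refreshes. Those caused by deadlines number $O(\eta^{-8})\sum A$, by Lemma 2. Those caused by flow changes number $O(\eta^{-4})\sum(M+\|\Delta\|)$. Lemmas 1 and 3 give
$$J\le m+O(\eta^{-8})W+\eta^{10}Q .$$

**Active blocks.** In every stage $\zeta\|b\|_\infty\le m^{O(1)}$. This is immediate if Route is not called, and otherwise follows from $\partial h=d$ and $\|h\|\le m^2$. Since $\zeta\ge\beta Z$, also $(Z+\zeta)\|b\|_\infty\le m^{O(1)}$.

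Each stage multiplies $Z$ by at least $1+\beta$. So a block with unchanged $b_B$ is active in $O(\beta^{-1}\log m)$ stages. A refresh changes at most two blocks. A stage without an active block ends at a deadline and causes a refresh. Thus $Q=O(\eta^{-5}\log m)(m+J)$. Substituting the bound on $J$ gives
$$Q\le\eta^{-14}(m+W).$$

**Total cost.** Summing Lemma 3 yields
$$\Psi\le O(\alpha m\log m)-W/4+\eta(m+W).$$
So the hypothesis $\Psi\le m^{3/2}$ persists. Since $\Psi\ge-O(\alpha m\log m)$, we obtain $W=O(\alpha m\log m)$.

Keep the blocks in a union–find structure, and the deadlines and values $|b_B|$ in heaps. All stages together then cost $\eta^{-O(1)}(m+W)$. This is $O(m^{1+\nu})$ for small enough $\nu_0$.

**Output.** When $\zeta=\infty$, we have $b=0$ and $\phi_e=0$ on $[t_e^-,t_e^+]$ for every free arc. As $\phi_e$ is linear between integers, it vanishes on $[\lfloor t_e^-\rfloor,\lceil t_e^+\rceil]$.

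The central potential satisfies the constraints in line 2, so Fact 3 finds an integer solution $p$. Since $b=0$ and $p-p^\star$ is constant on blocks,
$$F(p)-F(p^\star)=\sum_{e\text{ free}}\big[\phi_e(\nabla p_e)-\phi_e(t_e^\star)\big]\le0 .\qquad∎$$

### 7.7 Proof of Theorem 1

Suppose the sorted values of $q-p$ have a gap of size at least $\delta$, and let $S$ be the set of vertices above it. Convexity on each arc crossing $S$ gives
$$F(p+\delta\mathbf 1_S)+F(q-\delta\mathbf 1_S)\le F(p)+F(q).\tag{10}$$
Such a gap exists whenever $\operatorname{osc}(q-p)>(n-1)\delta$, and either move reduces that oscillation by $\delta$. Repeating the moves proves two statements.

1. If $q$ is a real minimizer, every $p\in\delta\mathbb Z^V$ can be moved within that grid, without increasing $F$, until $\operatorname{osc}(q-p)\le(n-1)\delta$.
2. If $p$ minimizes $F$ on $\delta\mathbb Z^V$, every $q$ can be moved by vectors of that grid, without increasing $F$, until the same bound holds.

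Start with the least $\delta=2^j\varepsilon/n\ge R$, where $j\ge0$ is an integer. By the first statement, some minimizer on this grid has all tensions at most $n\delta$ in absolute value. Theorem 3, applied to the piecewise-linear interpolations of the $f_e$, therefore finds a grid minimizer.

Given a minimizer $p$ at mesh $\delta$, the second statement gives one at mesh $\delta/2$ whose tensions differ by at most $2n$ half-steps. Apply Theorem 3 to the interpolations of $t\mapsto f_e(\nabla p_e+t\delta/2)$.

After $O(\log(2+nR/\varepsilon))$ calls, the mesh is $\varepsilon/n$. The second statement, applied to a real minimizer, shows that the output is $\varepsilon$-accurate. The extra factor $\log n$ is absorbed by using $\nu/2$ in Theorem 3. ∎

### 7.8 Proof of Theorem 2

Treat each component of the bipartite support graph separately, and let $n$ be its number of vertices. With row marginals $r$ and column marginals $c$, put
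$$F(p)=\sum_{i,j}K_{ij}e^{p_i-p_j}-\sum_ir_ip_i+\sum_jc_jp_j .$$
The marginals have equal totals, so the linear terms can be written as differences with one fixed vertex. Thus $F$ has the form (1), with $O(m)$ arcs.

Its minimizers are exactly the vectors for which $K_{ij}e^{p_i-p_j}=X^\star_{ij}$. By connectivity they are unique up to an additive constant, and they have oscillation at most $2R$. Apply Theorem 1 with mesh $\log\varrho$, where $\varrho=1+\varepsilon/(10n)$. Every tension then has error at most $\varepsilon/5$.

Only field operations are needed. All queried exponentials are integer powers of $\varrho$. We precompute the powers $\varrho^{2^j}$ and maintain the numbers $e^{p_v}$, so each evaluation costs $O(\log n)$ operations.

In the linear terms, replace the factor $\log\varrho$ by $\varrho-1$. This multiplies both marginals, and hence $X^\star$, by $(\varrho-1)/\log\varrho\in[1,\varrho]$. The total error remains within a factor $e^{\pm\varepsilon}$. ∎
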